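# The number of subproblems needed for a box-coverage of a $d$-dimensional nondominated set

Claude

*Autonomous unpublished manuscript*

**Abstract**
Criterion space methods enclose the nondominated set of a multi-objective optimization problem by solving scalarized subproblems. We determine how many subproblems are needed for an enclosure of width $\varepsilon$ when the number $m$ of objectives is fixed and the nondominated set has integer dimension $d$. By this we mean that $O(\rho^{-d})$ cubes of edge length $\rho$ cover it, for every $\rho\le1$. Suppose that the subproblems are convex and monotone in the criterion space and are solved to global optimality. Then the optimal worst-case number is of order $\varepsilon^{-\lfloor dm/(d+1)\rfloor}$, with an additional factor $\log(1/\varepsilon)$ exactly when $d\ge2$ and $m\equiv1 \pmod{d+1}$. The lower bound includes randomized methods. The upper bound is attained by a deterministic algorithm that does not know $d$. The same exponent is optimal for Lipschitz problems with $d$ variables, for which we leave the logarithmic factor open. On convex problems the algorithm needs only $O(\varepsilon^{-d})$ subproblems. The main tool is a new upper bound theorem for local upper bounds on a grid.

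**Keywords** Multi-objective optimization · Enclosure · Box-coverage · Local upper bounds · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 68Q25

## 1 Introduction

A multi-objective optimization problem asks for the simultaneous minimization of $m$ functions. For continuous problems its nondominated set is usually infinite and has to be approximated. One can return finitely many of its points, or a set that is guaranteed to contain all of them; see [15] for a recent comparison. Enclosures [5] are approximations of the second kind. They consist of boxes, and their quality is measured by their width.

Eichfelder and Warnow [6] compute an enclosure of any prescribed width $\varepsilon$ with an algorithm called BAMOP, which learns about the problem only through single-objective subproblems. Their Halving Theorem bounds the number of outer iterations. The running time, however, is spent on the subproblems, and they close by asking how the number of subproblems depends on $\varepsilon$. They also point to methods in the decision space for problems with few variables, which raises the question of where the boundary between the two approaches lies.

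A grid argument as in [13] gives the bound $O(\varepsilon^{-(m-1)})$. This is the natural order for a nondominated set of dimension $m-1$. The dimension $d$ is smaller if there are fewer than $m-1$ variables, or if the objectives depend on few underlying quantities. Then $O(\varepsilon^{-d})$ points suffice to represent the nondominated set. But a method must also verify that nothing has been missed, and for this it examines the search zones of the so-called local upper bounds. A set of $N$ points has $O(N^{\lfloor m/2\rfloor})$ local upper bounds, and this is tight [8,10,11]; see [3] for $m=3$. For $N\approx\varepsilon^{-d}$ this handles curves. For every $d\ge2$ it is no better than the grid bound.

In this paper we determine the optimal worst-case number of subproblems for all fixed integers $m\ge2$ and $d\ge1$. The dimension is measured by covering numbers at all scales, and the subproblems are the scalarizations of Definition 2.3, solved exactly. The answer (Theorem 5.3) is

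$$\Theta\big(\varepsilon^{-\alpha}\log^{\beta}(1/\varepsilon)\big),\qquad \alpha=\Big\lfloor\frac{dm}{d+1}\Big\rfloor,\qquad \beta=\begin{cases}1&\text{if } d\ge2\text{ and } m\equiv1 \pmod{d+1},\\0&\text{otherwise.}\end{cases}\tag{1.1}$$

The exponent interpolates between $\lfloor m/2\rfloor$ and $m-1$. It improves on the earlier bounds whenever $2\le d\le m-2$, see Table 1.

**Table 1** The exponent $\alpha$. A star marks the logarithmic factor.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $d=1$ | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| $d=2$ | 2 | 2* | 3 | 4 | 4* | 5 | 6 |
| $d=3$ | 2 | 3 | 3* | 4 | 5 | 6 | 6* |
| earlier bound for $d\ge2$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

For box-constrained Lipschitz problems with $n$ variables, the optimal exponent is $\lfloor nm/(n+1)\rfloor$. It exceeds the exponent $n$ of grid search in the decision space precisely when $m\ge n+3$. For convex problems, the class for which [6] mainly recommends BAMOP, the number of subproblems drops to $O(\varepsilon^{-d})$. If the covering number is controlled only at the single scale $\varepsilon$, we obtain the exponent $dm/(d+1)$ up to logarithmic factors.

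The closest result we know is Euclidean. Amenta, Attali and Devillers [1] determined the worst-case size of the Delaunay triangulation of a nearly uniform sample of a $d$-dimensional polyhedron in $\mathbb R^{m-1}$. In terms of the sample spacing, their exponent is also $\alpha$. Our upper bound needs neither flat pieces nor uniform sampling, and in this generality a logarithm appears. The accounting in its proof resembles that for locally repairable codes in [7]. The algorithm is the search zone scheme of [11] combined with grid rounding as in [12,13], and the new part is its analysis. For feasibility oracles, Ehlers [4] showed that each maximal infeasible grid point needs its own query. We extend this to scalarizations using the hiding set idea of [9].

Section 2 fixes the problem classes and the oracle model. In Sect. 3 we count local upper bounds, and in Sect. 4 we analyze the algorithm. Section 5 contains the test instances for the lower bounds and the main theorem.

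## 2 Notations and definitions

We write $[m]=\{1,\dots,m\}$, $e$ for the all-ones vector and $e^i$ for the unit vectors. Inequalities, maxima and the floor function act componentwise. Logarithms have base 2. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $m\ge 2$ and on the parameters of the problem class. We consider

$$\min_x f(x)\quad\text{s.t.}\quad x\in S\tag{MOP}$$

with $S\subseteq\mathbb R^n$ nonempty and compact and $f\colon S\to\mathbb R^m$ continuous. After a translation and a common rescaling of the objectives, we assume $f(S)\subseteq[0,1)^m$.

The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$ with respect to $\le$. By compactness, the upper image $\mathcal P:=f(S)+\mathbb R^m_+$ is closed and equals $\mathcal N+\mathbb R^m_+$. A point $y\in f(S)$ is weakly nondominated if no $y'\in f(S)$ satisfies $y'<y$.

**Definition 2.1** ([5]) Finite sets $L,U\subseteq\mathbb R^m$ form an *enclosure* if $\mathcal N\subseteq(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)$. Its *width* is the maximum of $\min_i(u_i-l_i)$ over all $l\in L$ and $u\in U$ with $l\le u$.

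Let $\operatorname{cov}(Y,\rho)$ be the least number of closed axis-parallel cubes of edge length $\rho$ that cover $Y$.

**Definition 2.2** The class $\mathcal C(m,d,K)$ consists of the problems with $\operatorname{cov}(\mathcal N,\rho)\le K\rho^{-d}$ for all $\rho\in(0,1]$. The class $\mathcal L(m,n,\Lambda)$ consists of the problems with $S\subseteq[0,1]^n$ and $\|f(x)-f(x')\|_\infty\le\Lambda\|x-x'\|_\infty$ for all $x,x'\in S$.

Cutting $[0,1]^n$ into $\lceil\Lambda/\rho\rceil^n$ equal cubes shows that

$$\mathcal L(m,n,\Lambda)\subseteq\mathcal C\big(m,n,(\Lambda+1)^n\big).\tag{2.1}$$

**Definition 2.3** A *scalarization* is a problem

$$\min_x\varphi(f(x))\quad\text{s.t.}\quad x\in S,\ f(x)\in C,$$

where $\varphi\colon\mathbb R^m\to\mathbb R$ is convex and nondecreasing, and $C$ is closed and convex with $C-\mathbb R^m_+\subseteq C$. An *oracle* assigns to each scalarization an optimal solution together with its image, or reports that it is infeasible.

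A *criterion space method* knows $m$, $\varepsilon$ and the problem class, and accesses (MOP) only through an oracle. It may be adaptive and randomized. It *solves* a problem if, for every oracle, it returns an enclosure of width at most $\varepsilon$ with probability at least $2/3$.

For a class $\mathcal F$, let $Q(\mathcal F,\varepsilon)$ be the infimum, over all methods that solve every problem in $\mathcal F$, of the worst-case expected number of oracle calls.

No convexity of $f$ or $S$ is required. The definition includes weighted sums, $\varepsilon$-constraint problems and augmented Tchebycheff problems, each with arbitrary upper bounds on the objectives. It also includes the two subproblems of BAMOP, which go back to [14] and [16]. For $l<u$ and $y\in f(S)$ these are

$$\min_{x\in S}\ \max_{i\in[m]}\frac{f_i(x)-l_i}{u_i-l_i},\tag{SUP$(l,u)$}$$

$$\min_{x\in S}\ \sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad f(x)\le y.\tag{GNP$(y)$}$$

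The first has optimal value below 1 if and only if $f(x)<u$ for some $x\in S$. The second yields a nondominated point $\bar y\le y$.

Unless stated otherwise, $d\ge 1$ is an integer and $\alpha,\beta$ are as in (1.1). Note that $\alpha=m-\lceil m/(d+1)\rceil\ge\min\{d,m-1\}$.

## 3 Counting local upper bounds

Let $s\ge2$ be a power of two, $R:=\{1,2,4,\dots,s\}$ and $A\subseteq\{0,\dots,s-1\}^m$. We denote by $U(A)$ the set of maximal elements of

$$\{u\in\{0,\dots,s\}^m\mid\text{there is no }a\in A\text{ with }a<u\}.$$

By [11, Proposition 2.6], this is the local upper bound set of the minimal points of $A$ in the box $[-e,se]$. As in [11], we add $m$ dummy points and put $\hat A:=A\cup\{(s+1)e^i-e\mid i\in[m]\}$.

**Lemma 3.1** *Let $u\in\{0,\dots,s\}^m$ be such that no $a\in A$ satisfies $a<u$.*

1. *We have $u\in U(A)$ if and only if for every $i\in[m]$ there is $a\in\hat A$ with $a_i=u_i$ and $a_j<u_j$ for all $j\ne i$. Such a point is called a* defining point *for $u$ and $i$. It lies in $A$ if and only if $u_i<s$.*
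2. *If $a$ is a defining point for $u$ and $i$, and $v\in U(A)$ satisfies $v_j>a_j$ for all $j\neq i$, then $v_i\le u_i$.*

*Proof* If $u_i=s$, the $i$-th dummy point is the only defining point. If $u_i<s$, the defining points are exactly the $a\in A$ with $a<u+e^i$. They exist for all such $i$ if and only if $u$ is maximal. For the second claim, $v_i>u_i$ would give $a<v$. This is impossible for $a\in A$, and also for a dummy point because $v\le se$. □

For each $u\in U(A)$ we fix defining points $a^1(u),\dots,a^m(u)$. For $j\ne i$ we put

$$\sigma_{ij}(u):=u_j-a^i_j(u)\in\{1,\dots,s+1\}.$$

These slacks can be used in two ways. Small slacks mean that a few defining points locate $u$. Large slacks mean, by Lemma 3.1, that some components of $u$ are determined by the others. The next theorem balances the two effects by choosing a separate scale for each $u$.

**Theorem 3.2** (Scale Theorem) *For $r\in R$ let $M(r)$ be the number of distinct vectors $\lfloor a/r\rfloor$ with $a\in\hat A$. Then for every $c\in\{2,\dots,m\}$,*

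$$|U(A)|\le3^m m^c\sum_{r\in R}M(r)^{c-1}r^{m-c}.$$

*Proof* Call a nonempty sequence $(i_1,\dots,i_p)$ of distinct indices an *$r$-chain* for $u$ if $\sigma_{i_ki_l}(u)\ge r$ for all $k<l$. Initial segments of $r$-chains are $r$-chains. Every sequence of distinct indices is a 1-chain, and there is no $2s$-chain of length two. Hence there is a largest $r(u)\in R$ for which $u$ has an $r(u)$-chain of length $c$, and $u$ has no $2r(u)$-chain of length $c$. We fix $r\in R$ and count the $u$ with $r(u)=r$.

First, we bound the number of possible vectors $\lfloor u/r\rfloor$. Take a longest $2r$-chain $(i_1,\dots,i_p)$ for $u$, so that $p\le c-1$. Put $y:=\max_k a^{i_k}(u)\le u$. If $j$ occurs in the chain, then $y_j=u_j$. Otherwise $j$ cannot be appended to the chain, so $\sigma_{i_kj}(u)<2r$ for some $k$. Thus $0\le u-y<2re$, and

$$\lfloor u/r\rfloor-\lfloor y/r\rfloor\in\{0,1,2\}^m.$$

The vector $\lfloor y/r\rfloor=\max_k\lfloor a^{i_k}(u)/r\rfloor$ takes at most $M(r)^{c-1}$ values. So $\lfloor u/r\rfloor$ takes at most $3^mM(r)^{c-1}$ values.

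Next, we fix the vector $\lfloor u/r\rfloor$, an $r$-chain $(i_1,\dots,i_c)$ for $u$, and the components $u_j$ for all $j$ outside this chain. Given $\lfloor u/r\rfloor$, there are at most $m^cr^{m-c}$ choices. We claim that these data determine $u$.

Let $u,v\in U(A)$ share the data, and assume by induction that $u_{i_l}=v_{i_l}$ for all $l<k$. Put $a:=a^{i_k}(u)$. If $j$ lies outside the chain or precedes $i_k$ in it, then $v_j=u_j>a_j$. If $j$ follows $i_k$, then $\lfloor v/r\rfloor=\lfloor u/r\rfloor$ and the chain property give $v_j>u_j-r\ge a_j$. Lemma 3.1 yields $v_{i_k}\le u_{i_k}$, and equality follows by symmetry. Hence $u=v$. Multiplying the two counts and summing over $r$ completes the proof. □

**Corollary 3.3** *If $|\{\lfloor a/r\rfloor\mid a\in A\}|\le K(s/r)^d$ for all $r\in R$, then $|U(A)|=O(s^\alpha\log^\beta s)$.*

*Proof* For $d=1$ we have $|A|\le Ks$, and we use the known bound $|U(A)|=O(|A|^{\lfloor m/2\rfloor})$ for nonempty $A$, see [11, Sect. 5.1] and [8].

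Let $d\ge2$ and $c:=\lceil m/(d+1)\rceil$. If $c=1$, then $\alpha=m-1$. Two distinct elements of $U(A)$ cannot agree in their first $m-1$ components, so $|U(A)|\le(s+1)^{m-1}$. If $c\ge2$, we insert $M(r)\le(K+m)(s/r)^d$ into Theorem 3.2 and obtain

$$|U(A)|=O\Big(s^{m-c}\sum_{r\in R}(r/s)^\gamma\Big),\qquad\gamma:=m-1-(c-1)(d+1).$$

The integer $\gamma$ is nonnegative, and it vanishes exactly if $m\equiv1\pmod{d+1}$. The sum is $1+\log s$ in that case and less than 2 otherwise. □

Corollary 3.3 uses information at all scales. We now show that the cardinality of $A$ alone gives the same exponent without the floor. The proof uses the standard properties of Shannon entropy $H$, see [2].

**Theorem 3.4** *Let $\xi:=\log(2^{m-1}(|A|+m))$ and $\eta:=\log(s+1)$. Then*

$$|U(A)|\le(1+\log s)^{m(m-1)}\,2^{m\xi\eta/(\xi+\eta)}.$$

*In particular, if $|A|\le Ks^d$ for a real $d>0$, then $|U(A)|=O(s^{dm/(d+1)}\log^{m(m-1)}s)$.*

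*Proof* For $j\neq i$ let $\rho_{ij}\in R$ be the largest power of two not exceeding $\sigma_{ij}(u)$. The numbers $\rho_{ij}$ split $U(A)$ into at most $(1+\log s)^{m(m-1)}$ classes. Let $V$ be a nonempty class, draw $u$ uniformly from $V$, and put $X_{ij}:=\lfloor u_j/\rho_{ij}\rfloor$. For every $i$ the following hold.

(a) The variables $(X_{ij})_{j\ne i}$ determine $u_i$. Indeed, if $v\in V$ gives the same values, then $v_j>u_j-\rho_{ij}\ge a^i_j(u)$ for $j\ne i$. Lemma 3.1 and symmetry give $v_i=u_i$.

(b) We have $H((X_{ij})_{j\ne i})\le\xi$. Indeed, given $a^i(u)$, each $u_j$ lies in an interval of length $\rho_{ij}$, which leaves at most two values for $X_{ij}$.

We reveal some of the $X_{ij}$ one after another. When $X_{ij}$ is revealed, its entropy conditional on all earlier variables is charged to an account $\mu_j$, which starts at zero. Conditioning does not increase entropy. Hence the charges of any family of revealed variables add up to at most the joint entropy of that family. In particular, $\mu_j\le H(u_j)\le\eta$ at all times.

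There are $m$ steps. In each step we select, among the indices not yet selected, an index $i$ with smallest account. We then reveal $X_{ij}$ for all other indices $j$ that have not yet been selected. The account $\mu_i$ does not change afterwards. By (a) and induction, the revealed variables determine $u_i$ for every selected $i$. So at the end $\sum_i\mu_i=H(u)=\log|V|$.

Consider the step in which $i$ is selected. Let $J$ be the set of indices whose accounts increase in this step, and let $\mu'_j$ be their new values. For $j\in J$, the variable $X_{ij}$ is not a function of the earlier ones. Since all $\rho_{kj}$ are powers of two, every variable charged to $j$ earlier is then a function of $X_{ij}$. Thus (b) gives $\sum_{j\in J}\mu'_j\le\xi$. The old value of each of these accounts was at least $\mu_i$, and $\mu_j'\le\eta$. So the total charge in this step is at most

$$\sum_{j\in J}(\mu_j'-\mu_i)\le\sum_{j\in J}\mu'_j\Big(1-\frac{\mu_i}{\eta}\Big)\le\xi\Big(1-\frac{\mu_i}{\eta}\Big).$$

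Summing over the steps gives $\log|V|\le\xi(m-\log|V|/\eta)$, that is, $\log|V|\le m\xi\eta/(\xi+\eta)$.

For the last claim, note that $\xi\eta/(\xi+\eta)$ is increasing and 1-Lipschitz in each argument, and that $\xi\le d\log s+O(1)$ and $\eta\le\log s+1$. □

## 4 Computing the box-coverage

### 4.1 Main algorithm

Algorithm 1 rounds every computed nondominated point down to a grid before updating the local upper bounds. This is what makes the results of Sect. 3 applicable. The update itself needs no oracle calls and can be done with [11, Algorithm 3].

**Algorithm 1** Box-coverage with rounded update points

```
Input:  tolerance ε in (0, 1/2]
Output: lower and upper bound sets L, U

s = least power of two with s ≥ 1/ε;  A = ∅;  D = ∅
while there is u ∈ U(A) \ D do
    solve (SUP((u − e)/s, u/s)) with optimal solution x and value t
    if t ≥ 1 then
        D = D ∪ {u}
    else
        solve (GNP(f(x))) and let ȳ be the image of its solution
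        A = A ∪ {⌊s ȳ⌋} and update U(A)
    end if
end while
return L = A/s and U = (U(A) + e)/s
```

We write $\lfloor s\mathcal N\rfloor:=\{\lfloor sy\rfloor\mid y\in\mathcal N\}$.

**Theorem 4.1** *Algorithm 1 terminates with a set $A\subseteq\lfloor s\mathcal N\rfloor$ after exactly $2|A|+|U(A)|$ subproblems. Its output is an enclosure of width at most $\varepsilon$, and $f(S)\subseteq L+\mathbb R^m_+$.*

*Proof* If $t<1$, then $\bar y\in\mathcal N$ and $\lfloor s\bar y\rfloor\le s\bar y<u$. No earlier element of $A$ is strictly below $u$, so a new point is added to $A$.

If $t\ge1$, then no $y\in f(S)$ satisfies $sy<u$. Since $u$ is integral, no such $y$ satisfies $\lfloor sy\rfloor<u$ either. Hence $u$ stays in $U(A)$ until the end. The algorithm therefore terminates with $D=U(A)$ after the stated number of subproblems. At termination,

$$\text{there are no }y\in f(S)\text{ and }u\in U(A)\text{ with }sy<u.\tag{4.1}$$

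Let $y\in f(S)$. The vector $\lfloor sy\rfloor+e$ is strictly above $sy$, so by (4.1) it is not below any element of $U(A)$. Hence some $a\in A$ satisfies $a<\lfloor sy\rfloor+e$. This gives $a/s\le y$.

Now let $y\in\mathcal N$. If some $\lfloor s\bar y\rfloor\in A$ were strictly below $\lfloor sy\rfloor$, then $\bar y<y$, which is impossible. So $\lfloor sy\rfloor\le u$ for some $u\in U(A)$, and $y\le(u+e)/s$.

Finally, for any $a\in A$ and $u\in U(A)$ there is an index $i$ with $u_i\le a_i$. The $i$-th component of $(u+e)/s-a/s$ is then at most $1/s\le\varepsilon$. □

### 4.2 Number of subproblems

Two elements of $\lfloor s\mathcal N\rfloor$ cannot differ by a positive multiple of $e$. Thus $|A|\le ms^{m-1}$ for every problem.

**Corollary 4.2** *On $\mathcal C(m,d,K)$, Algorithm 1 solves $O(\varepsilon^{-\alpha}\log^\beta(1/\varepsilon))$ subproblems. If it is only known that $\operatorname{cov}(\mathcal N,\varepsilon)\le K\varepsilon^{-d}$ for the given $\varepsilon$ and a real $d>0$, it solves $O(\varepsilon^{-dm/(d+1)}\log^{m(m-1)}(1/\varepsilon))$ subproblems.*

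*Proof* For $r\in R$ we have $\lfloor\lfloor sy\rfloor/r\rfloor=\lfloor sy/r\rfloor$. On a closed cube of edge length $r/s$, this takes at most $2^m$ values. So in the first case $A$ satisfies the assumption of Corollary 3.3 with constant $2^mK$. In the second case, $\varepsilon s<2$ gives $|A|\le3^mKs^d$, and Theorem 3.4 applies. In both cases $|A|=O(s^{\min\{d,m-1\}})$, which is within the claimed bound. □

The same bounds hold for the number of local upper bounds stored at any time, since the assumptions pass to subsets of $A$.

If the objectives take integer values in $\{0,\dots,s-1\}$, then Algorithm 1, applied to $f/s$ with $\varepsilon=1/s$, finds all nondominated points. If there are $N=s^d$ of them, with $d>0$ fixed, it needs $N^{m/(d+1)}$ subproblems up to logarithmic factors. This should be compared with the bound $N^{\lfloor m/2\rfloor}$ from [11].

### 4.3 Convex problems

The upper image $\mathcal P$ is convex if $S$ and all $f_i$ are convex. In this case the verification costs no more than the representation, up to a constant factor.

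**Theorem 4.3** *If $\mathcal P$ is convex, then Algorithm 1 solves at most $(3^m+2)\,|\lfloor s\mathcal N\rfloor|$ subproblems. For such problems in $\mathcal C(m,d,K)$, this is $O(\varepsilon^{-d})$.*

*Proof* Let $A$ be the final set, $u\in U(A)$ and $I:=\{i\mid u_i<s\}$. Since $A\ne\emptyset$, we have $I\neq\emptyset$. For $i\in I$ there is $y^i\in s\mathcal N$ with $\lfloor y^i\rfloor=a^i(u)$, and hence $y^i<u+e^i$. Choose $\theta\in(0,1)$ so small that $b:=u-\theta e$ satisfies $y^i\le b+e^i$ for all $i\in I$.

Let $P_I$ be the projection of $s\mathcal P$ onto the components in $I$. It is the sum of a compact set and an orthant, so it is closed, and it is convex. It contains $b_I+e^i$ for all $i\in I$. It does not contain $b_I$, because of (4.1) and $sf(S)\subseteq[0,s)^m$.

Let $p$ be the point of $P_I$ closest to $b_I$ in the Euclidean norm, and put $w:=p-b_I$. Then $0<\|w\|_2\le1$, and $w^\top(q-p)\ge0$ for all $q\in P_I$. Taking $q=b_I+e^i$ gives $w_i\ge\|w\|_2^2>0$.

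There is $y\in s\mathcal N$ with $y_I\le p$. Since $y_I\in P_I$ and $w>0$, it follows that $y_I=p$. Hence $u_i-1<y_i<u_i+1$ for $i\in I$. Every component of $u$ is therefore one of $\lfloor y_i\rfloor$, $\lfloor y_i\rfloor+1$ and $s$. This proves $|U(A)|\le3^m|\lfloor s\mathcal N\rfloor|$, and Theorem 4.1 gives the claim. □

## 5 Test instances and lower bounds

### 5.1 Hiding a nondominated point

Consider a problem (MOP) and a set $X\subseteq S$ with $f(X)+\mathbb R^m_+=\mathcal P$. By monotonicity there is an oracle that returns only points of $X$, and we fix one. If a scalarization has optimal value $\varphi^*$, with $\varphi^*=\infty$ in case of infeasibility, we call

$$E:=\{y\in C\mid\varphi(y)<\varphi^*\}$$

its *excluded region*. This set is convex, is disjoint from $\mathcal P$, and satisfies $E-\mathbb R^m_+\subseteq E$.

For $b\notin\mathcal P$, a *$b$-extension* is a problem whose feasible set contains $X$, whose objective agrees with $f$ on $X$, and whose upper image is $\mathcal P\cup(b+\mathbb R^m_+)$. The point $b$ is nondominated for every $b$-extension. If $b\notin E$, then this upper image is disjoint from $E$. So the answer of our oracle is also correct for the extension.

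**Lemma 5.1** *Let $\delta>\varepsilon$, and let $T$ be a finite set with $(T+\delta e)\cap\mathcal P=\emptyset$. Suppose that, for every $b\in T$, a method solves some $b$-extension and some $(b+\delta e)$-extension. Suppose also that every excluded region in its runs on (MOP) contains at most one point of $T$. Then its expected number of subproblems on (MOP) is at least $|T|/3$.*

*Proof* Fix $b\in T$. For each of the two extensions, choose an oracle that repeats the answer for (MOP) whenever this is correct. Run the method on all three problems with the same random choices.

Suppose that no excluded region of the run on (MOP) contains $b$. Then none contains $b+\delta e$, and the three runs coincide. A common output that is an enclosure for both extensions has bounds $l\le b$ and $u\ge b+\delta e$. Its width is then greater than $\varepsilon$. So the method fails on at least one of the extensions, which has probability at most $2/3$.

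Hence each $b\in T$ lies in some excluded region with probability at least $1/3$. Summing over $T$ proves the claim. □

We call an integer vector $u\ge e$ a *corner* of a finite set $A$ of nonnegative integer vectors if no $a\in A$ satisfies $a<u$ and, for every $i$, the set $A$ itself contains a defining point for $u$ and $i$. If $A\subseteq\{0,\dots,s-1\}^m$, its corners belong to $U(A)\cap\{1,\dots,s-1\}^m$.

**Lemma 5.2** *Let $\mathcal P=A/s+\mathbb R^m_+$, $T:=\{(u-e/2)/s\mid u\text{ is a corner of }A\}$ and $\delta:=1/(4s)$. Then $(T+\delta e)\cap\mathcal P=\emptyset$, and every convex set disjoint from $\mathcal P$ contains at most one point of $T$.*

*Proof* The first claim holds because $a\le u-e/4$ would imply $a<u$. Let $u\ne v$ be corners and $h:=\|v-u\|_\infty\ge1$. After swapping them if necessary, $v_i-u_i=h$ for some $i$. The point

$$y:=u-\frac e2+\frac{v-u}{2h}$$

lies on the segment from $u-e/2$ to $v-e/2$. It satisfies $y_i=u_i$ and $y_j\ge u_j-1$ for all $j$. So $y$ lies above a defining point for $u$ and $i$, and $y/s\in\mathcal P$. □

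It remains to find sets of dimension $d$ with many corners.

### 5.2 Test instances

We use two building blocks. First, for integers $k,t\ge1$ let

$$D_k(t):=\{a\in\mathbb Z^k\mid a\ge0,\ a_1+\dots+a_k=t\}.$$

Every positive integer vector $u$ with component sum $t+k-1$ is a corner of $D_k(t)$, with defining points $u-e+e^i$. There are $\binom{t+k-2}{k-1}\ge t^{k-1}/(k-1)!$ such vectors, and all satisfy $u\le te$. Moreover, $\operatorname{cov}(D_k(t),r)=O((t/r)^{k-1})$ for $1\le r\le t$.

Second, let $A'\oplus A'':=(A'\times\{0\})\cup(\{0\}\times A'')$. If $u'$ and $u''$ are corners of $A'$ and $A''$, then $(u',u'')$ is a corner of $A'\oplus A''$. This follows from the definition, since corners are positive. Under $\oplus$, the numbers of corners thus multiply, while the covering numbers at most add up.

Put $c:=\lceil m/(d+1)\rceil$, and fix positive integers $k_1,\dots,k_c\le d+1$ with sum $m$. The next two instances are sets $A\subseteq\{0,\dots,s-1\}^m$ with

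$$\operatorname{cov}(A,r)=O((s/r)^d)\quad\text{for all }r\in[1,s].\tag{5.1}$$

**Test Instance 1** The set $A:=D_{k_1}(s-1)\oplus\dots\oplus D_{k_c}(s-1)$ satisfies (5.1) and has $\Omega(s^{m-c})=\Omega(s^\alpha)$ corners. For $d=1$ this is the familiar product of planar staircases. The instance also shows that the exponent in Theorem 3.4 is optimal whenever $d$ is an integer and $d+1$ divides $m$.

**Test Instance 2** Let $\beta=1$, so that $d\ge2$ and $m=(d+2)+(c-2)(d+1)$ with $c\ge 2$. We first work in dimension $k:=d+2$. The block

$$B(t):=D_2(t)\oplus D_d(t)\subseteq[0,t]^k$$

has $\Omega(t^d)$ corners, all in $[1,t]^k$. Since $d\ge2$, it satisfies $\operatorname{cov}(B(t),r)=O((t/r)^{d-1})$ for $1\le r\le t$. We place copies of it at all scales.

Let $s\ge4k^2$, and let $\tau$ be the largest power of two with $\tau\le s/(4k^2)$. For $t\in\{1,2,4,\dots,\tau\}$ and $z\in\{0,\dots,\tau/t-1\}^d$ put

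$$x(t,z):=2kt\,\big(z_1,\dots,z_d,\,1,\,-1-z_1-\dots-z_d\big)+\frac s2e^k.$$

Let $A'$ be the union of all blocks $x(t,z)+B(t)$. The choice of $\tau$ ensures that $A'\subseteq\{0,\dots,s-1\}^k$.

Let $x=x(t,z)$ and $x'=x(t',z')$ with $(t,z)\ne(t',z')$. Then $\|x'-x\|_\infty\ge kt$. This is seen in the first $d$ components if $t=t'$, and in component $d+1$ otherwise. The components of $x'-x$ sum to zero, so $x'_i\ge x_i+t$ for some $i$. Hence no point of the block at $x'$ is strictly below a corner of the block at $x$, and the two blocks have no corner in common. The number of corners of $A'$ is therefore

$$\Omega\Big(\sum_t(\tau/t)^dt^d\Big)=\Omega(s^d\log s).$$

Next, we verify (5.1) for $A'$. The blocks with $t\le r$ lie within distance $(2k+1)r$ of the $d$-dimensional parallelepiped

$$\Big\{2k(\zeta_1,\dots,\zeta_d,0,-\zeta_1-\dots-\zeta_d)+\frac s2e^k\ \Big|\ \zeta\in[0,\tau]^d\Big\}.$$

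So $O((s/r)^d)$ cubes of edge length $r$ cover them. The blocks with $t>r$ need

$$O\Big(\sum_{t>r}(\tau/t)^d(t/r)^{d-1}\Big)=O\Big((\tau/r)^d\sum_{t>r}r/t\Big)=O((s/r)^d)$$

cubes, as $t$ runs over powers of two.

Finally, let $A$ be the $\oplus$-sum of $A'$ and $c-2$ copies of $D_{d+1}(s-1)$. It satisfies (5.1) and has $\Omega(s^{d(c-1)}\log s)=\Omega(s^\alpha\log s)$ corners.

### 5.3 The optimal number of subproblems

**Theorem 5.3** *Let $m\ge2$ and $d\ge1$ be integers, and let $\alpha,\beta$ be as in (1.1). As $\varepsilon\to0$, the following hold.*

1. *There is $K_0=K_0(m,d)$ such that for every fixed $K\ge K_0$,*
$$Q(\mathcal C(m,d,K),\varepsilon)=\Theta\big(\varepsilon^{-\alpha}\log^\beta(1/\varepsilon)\big).$$
2. *For every fixed $\Lambda\ge2m(2m+1)$, the number $Q(\mathcal L(m,d,\Lambda),\varepsilon)$ is $\Omega(\varepsilon^{-\alpha})$ and $O(\varepsilon^{-\alpha}\log^\beta(1/\varepsilon))$. The lower bound already holds for the problems with $S=[0,1]^d$.*

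*Both upper bounds are attained by Algorithm 1.*

*Proof* The upper bounds follow from Corollary 4.2 and (2.1). For the lower bounds, let $s$ be the largest power of two with $s<1/(4\varepsilon)$. Then $s\ge1/(8\varepsilon)$ and $\delta=1/(4s)>\varepsilon$.

For the first claim, take $A$ from Test Instance 1 if $\beta=0$, and from Test Instance 2 if $\beta=1$. Let $f$ be the identity on $S=X=A/s$, and let $T$ be as in Lemma 5.2. For $b\in T\cup(T+\delta e)$, the identity on $X\cup\{b\}$ is a $b$-extension. All these problems belong to $\mathcal C(m,d,K_0)$ for a suitable $K_0$. Indeed, (5.1) handles $\rho\ge1/s$, and it also gives $|A|=O(s^d)$, which handles $\rho<1/s$. Lemmas 5.1 and 5.2 now give the lower bound.

For the second claim, we realize Test Instance 1 on the cube. Put $h:=1/(2c+1)$. The cubes $W_j:=h(2j-2)e^1+[0,h]^d$ for $j\in[c+1]$ lie in $[0,1]^d$ and have mutual distance at least $h$. For $j\in[c]$, we represent $a\in D_{k_j}(s-1)$ by the point

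$$h(2j-2)e^1+\frac hs\,(a_1,\dots,a_{k_j-1},0,\dots,0)\in W_j.$$

Let $X$ be the set of these points, and let $g$ map each of them to the corresponding element of $A/s$. For a $b$-extension, we add one point $x^\circ\in W_{c+1}$ with $g(x^\circ)=b$.

Let $Y$ be $X$ or $X\cup\{x^\circ\}$. On $Y$, the map $g$ has values in $[0,1-1/s]^m$ and Lipschitz constant at most $m/h\le\Lambda_1:=m(2m+1)$. For $x\in[0,1]^d$ define

$$G_i(x):=\min_{x'\in Y}\big(g_i(x')+\Lambda_1\|x-x'\|_\infty\big),\qquad f_i(x):=\min\Big\{1-\frac1s,\ G_i(x)+\Lambda_1\min_{x'\in Y}\|x-x'\|_\infty\Big\}.$$

The function $G_i$ is $\Lambda_1$-Lipschitz and agrees with $g_i$ on $Y$. Hence $f$ is $2\Lambda_1$-Lipschitz and agrees with $g$ on $Y$. Moreover, $f(x)\ge g(x')$ for a point $x'\in Y$ nearest to $x$. So the upper image is $g(Y)+\mathbb R^m_+$. We have obtained the base problem and all required extensions in $\mathcal L(m,d,\Lambda)$, and Lemmas 5.1 and 5.2 apply again. □

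The instances above depend on $\varepsilon$. For the subproblems used by BAMOP, a single problem forces the exponent $\alpha$ for all small $\varepsilon$.

**Test Instance 3** Split $[m]$ into groups $I_1,\dots,I_c$ of sizes $k_1,\dots,k_c$. Let $f$ be the identity on

$$S=X:=\Big\{y\ge0\ \Big|\ \exists z\in\{0,1\}^c:\ \sum_{j}z_j=1,\ \ \sum_{i\in I_j}y_i=\frac{z_j}2\ \text{ for all }j\in[c]\Big\}.$$

This is a mixed-integer linear problem whose image is a union of $c$ simplices of dimension at most $d$.

**Proposition 5.4** *Consider a method that solves every problem (MOP) and uses only the subproblems (SUP$(l,u)$), and (GNP$(y)$) with weakly nondominated $y$. On Test Instance 3 it needs $\Omega(\varepsilon^{-\alpha})$ subproblems in expectation. This applies in particular to BAMOP, started with a fixed box that contains $[0,1]^m$ in its interior.*

*Proof* Put $\delta:=2\varepsilon$. Let $T$ consist of all $b>0$ such that, in each group, the components sum to $1/2-(m+1)\delta$ and all but the last are multiples of $(m+2)\delta$. Then $|T|=\Omega(\varepsilon^{-(m-c)})$. All group sums of $b+\delta e$ are below $1/2$, so $(T+\delta e)\cap\mathcal P=\emptyset$.

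For distinct $b,b'\in T$, the positive vector $\max\{b,b'\}$ has a group sum of at least $1/2+\delta$. It is therefore strictly above a point of $f(S)$. The excluded region of (SUP$(l,u)$) has the form $\{y\mid y<v\}$ and is disjoint from $f(S)$, so it cannot contain both $b$ and $b'$. The excluded region of (GNP$(y)$) lies in $y-\mathbb R^m_+$, so it cannot contain both if $y$ is weakly nondominated. Lemma 5.1 applies, with extensions obtained by adding one point to $S$. BAMOP solves every problem by [6, Theorem 4.5]. □

For $m=2d+2$, Test Instance 3 is a union of two convex pieces and has exponent $2d$. By Theorem 4.3, each piece alone has exponent at most $d$.

Finally, we compare with the decision space. For a problem in $\mathcal L(m,n,\Lambda)$ with $S=[0,1]^n$, evaluating $f$ at $O(\varepsilon^{-n})$ grid points gives a set $Y_0\subseteq f(S)$ that has a point within distance $\delta:=\varepsilon/3$ of every point of $f(S)$, in the maximum norm. Put

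$$L:=Y_0-\delta e,\qquad U:=\{y+\delta e\mid y\in Y_0,\text{ and no }y'\in Y_0\text{ satisfies }y'<y-\delta e\}.$$

Every $y\in Y_0$ within distance $\delta$ of $\mathcal N$ passes the test in the definition of $U$, so $L$ and $U$ form an enclosure. The same test bounds its width by $3\delta=\varepsilon$.

Now $\lfloor nm/(n+1)\rfloor>n$ holds exactly for $m\ge n+3$. In this range, every criterion space method needs, in the worst case, polynomially more global optimizations than grid search needs function evaluations. For $m\le n$, the number of subproblems in Algorithm 1 has the smaller exponent.

## 6 Conclusions

We determined the optimal worst-case number of scalarizations for enclosing a nondominated set of integer dimension $d$, for every fixed number of objectives and including the logarithmic factor. The upper bound rests on the Scale Theorem and is attained by a search zone algorithm that rounds its update points. For nonconvex problems, verifying that no nondominated point has been missed can be polynomially more expensive than representing the nondominated set. For convex problems in the same classes, $O(\varepsilon^{-d})$ subproblems suffice.

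These results count exactly solved subproblems, and our constants grow at least exponentially with $m$. The lower bounds do not apply to subproblems with disjunctive constraints in the criterion space, or to methods that inspect $f$ directly. For BAMOP itself we proved only a lower bound.

Two questions remain open. The first is whether the factor $\log(1/\varepsilon)$ is also necessary for Lipschitz problems with $n\ge2$ variables when $m\equiv1\pmod{n+1}$. The second is the exact exponent for non-integer $d$, for which Theorem 3.2 and Corollary 4.2 give upper bounds.
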